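\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\field}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\bfa}{{\mathbf A}}
\newcommand{\bfb}{{\mathbf B}}
\newcommand{\bfe}{{\mathbf E}}
\newcommand{\bfj}{{\mathbf J}}
\newcommand{\bfp}{{\mathbf P}}
\newcommand{\upitem}[1]{\item[\textup{({\em #1}\/)}]}
\newcommand{\Section}[1]{\section{\hskip -1em.~~#1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Asymptotically Tight Input Length Bounds for\\
Black-Box Amplification of One-Way Permutations}
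\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two bounds on the number of input bits that must be added to a weakly
one-way permutation of $\bits^n$ to bring its inversion probability down to
$2^{-k}$. Both are stated here for black-box constructions with polynomially
many queries, inverse polynomial initial hardness, and
$\omega(\log n)\leq k\leq(1-\Omega(1))n$. The first bound is an explicit
construction of a permutation that adds only $(1+o(1))k$ bits. It matches, in
the leading constant, the lower bound of Lin, Trevisan and Wee. The second
shows that $(2-o(1))k$ bits are needed by every iterated construction that
keeps $o(k)$ bits of extra memory and reads its other added bits once, in pieces
no longer than that memory. This
bound is also tight. It applies to the expander-permutation walk of Goldreich,
Impagliazzo, Levin, Venkatesan and Zuckerman, as analyzed by Compton, whatever
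graphs of polynomial degree are used. As an application, a permutation that is
weakly one-way against circuits of size $2^{\sigma n}$, for a rational
$0<\sigma<1$, yields a permutation with security
$2^{(\sigma/(1+\sigma)-o(1))N}$ on inputs of length $N$.
\end{abstract}

\Section{Introduction}

Let $F$ be a permutation of $\bits^n$ that no efficient algorithm inverts with
probability $1-\delta$, where $0<\delta\leq 1/2$. Hardness amplification
builds from $F$ a permutation $F'$ of $\bits^{n+r}$ that no efficient algorithm
inverts with probability $2^{-k}$. We call $r$ the {\em overhead}. Security is
measured against input length, so when $k$ is proportional to $n$ the ratio
$r/k$ appears in the exponent of the security of $F'$. We will determine the
best ratio for black-box constructions, and also the best ratio for expander
walks. The first is~1 and the second is~2.

Yao's direct power \cite{yao} has overhead of order $nk/\delta$. Goldreich
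et al.\ \cite{gilvz} gave a security preserving construction, which alternates
applications of $F$ with steps on an expander graph. Compton \cite{compton}
reorganized its analysis around two facts: a hitting property for the hybrid of
an expander and an arbitrary permutation, and a conditional expectation bound
that converts hitting into security. The overhead of this construction is
$O(k+\log(1/\delta))$. Constructions based on hashing \cite{di,hhr} treat
wider classes of functions, but add $\Omega(n)$ bits. In the other direction,
Lin, Trevisan and Wee \cite{ltw} showed that a fully black-box construction
making $q$ queries has overhead $\Omega(k)-O(\log q)$. The constant in their
bound may be taken to be~1 (see Proposition~\ref{ltwprop}):
\begin{equation}
\label{one}
  r\geq k-\log q-3.
\end{equation}
All logarithms are to base~2.

A simple example shows why walks fall short of (\ref{one}). Consider walks of
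even length $t$ on an undirected $d$-regular graph with vertex set $\bits^n$, so
that $r=t\log d$. Choose about $2^n/(4d+4)$ vertices, let $T$ consist of these
vertices and their neighbors, and let $F$ be the identity on $T$. Elsewhere $F$
may be very hard to invert. A walk that starts at a chosen vertex and uses each
even step to retrace the preceding step never leaves $T$. Such walks make up
about a $d^{-t/2}/(4d+4)$ fraction of all walks, and $F'$ is easy to invert on
them. Half of the added bits have been wasted. This is the backtracking that
underlies the Alon--Boppana bound \cite{nilli}.

One might hope to repair the loss with directed graphs, with nonbacktracking
walks, or with the recursion in \cite{gilvz,compton}. Our lower bound,
Theorem~\ref{lower}, says that none of these helps. Suppose that a black-box
construction alternates calls to $F$ with arbitrary permutations, that it
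carries $b$ bits of memory besides the argument of $F$, and that it reads the
other added bits once, at most $b$ at a time. Put $g=b+\log q+1$. We show that
\begin{equation}
\label{two}
  k\leq r/2+O(\sqrt{rg}+g),
\end{equation}
provided that $\sqrt{rg}+g$ is at most a small constant times $n$.

Our main result, Theorem~\ref{amplify}, is that the loss can nevertheless be
avoided. We give an explicit construction, with $O(k^2/\delta^4)$ calls to $F$,
for which
\begin{equation}
\label{three}
  r\leq k+O\bigl(k^{5/6}\log^c k+\log(1/\delta)\bigr),
\end{equation}
where $c$ is an absolute constant. The reduction calls the adversary
$2^k\,\mathrm{poly}(k/\delta)$ times, as is usual for such reductions. To our
knowledge, no earlier construction of a permutation has a ratio below~2. Suppose
that $q$ and $1/\delta$ are polynomially bounded and
$\omega(\log n)\leq k\leq(1-\Omega(1))n$. Then (\ref{one}) and (\ref{three})
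show that the optimal overhead is $(1+o(1))k$. For read-once constructions with
memory $o(k)$ it is $(2+o(1))k$ (Corollary~\ref{tight}).

Hitters with ratio near~1 have long been available from extractors and
dispersers \cite{zuckerman,tuz}. They evaluate $F$ at many overlapping functions
of one string and output all the values, so they do not give permutations. In
an iterated construction, each call overwrites part of the string with a value
that we do not control, and the next extractor seed therefore meets a different
source. We cannot simply try every seed. We will take the seeds from later
blocks of the input, and reread all earlier blocks each time a new block is
reached. The analysis compares many computations that share a prefix and differ
in one later block. In effect, these try the seeds in parallel.

Several ingredients are borrowed. Extracting a seed from a later block goes
back to Nisan and Zuckerman \cite{nz}. Doron et al.\ \cite{dmoz} and Goodman,
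Li and Zuckerman \cite{glz} use weakly random blocks as steps and as seeds, for
sources in which the blocks are promised to have entropy. We have no such
promise, and we must also contend with $F$. Lemma~\ref{extperm} is a form of the
zig-zag extractor for high min-entropy \cite{gw,rvw,crvw}, and the count in
Lemma~\ref{sweep} follows the pattern of K\H{o}v\'ari, S\'os and Tur\'an
\cite{kst}. The passage from hitting to security is that of
\cite{gilvz,ltw,compton}.

The paper proceeds as follows. Section~\ref{chains} defines the iterated
constructions that we study and recalls what walks achieve.
Section~\ref{hitting} proves the hitting bound behind (\ref{three}).
Section~\ref{blackbox} defines black-box amplifiers and derives (\ref{one}).
Section~\ref{reduction} gives the security reduction and its application to
exponential hardness. Section~\ref{readonce} proves (\ref{two}), and
Section~\ref{conclusion} lists what remains open.

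\Section{Chains and Expander-Permutation Walks.}
\label{chains}

The {\em density} of $T\subseteq\bits^n$ is $|T|/2^n$. We write $[w]_n$ for the
first $n$ bits of a string $w$. If $F$ is a permutation of $\bits^n$, then
$\hat F$ applies $F$ to the first $n$ bits of a string and leaves the rest
alone.

\begin{definition}
An {\em $(n,N)$-chain with $q$ calls} is a sequence $C=(\pi_0,\ldots,\pi_q)$ of
permutations of $\bits^N$, where $N\geq n$. It takes each permutation $F$ of
$\bits^n$ to the permutation
$$
  C^F=\pi_q\circ\hat F\circ\pi_{q-1}\circ\cdots\circ\pi_1\circ\hat F\circ\pi_0 .
$$
Its {\em overhead} is $N-n$. The arguments given to $F$ while computing $C^F(w)$
are the {\em queries} of $w$, and the values returned are the {\em answers}. The
input $w$ {\em survives} for $F$ and $T\subseteq\bits^n$ if all its queries lie
in $T$. The chain is {\em $(\mu,\mu')$-hitting} if, for every $F$ and every $T$
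of density at most $\mu$, the surviving inputs have density at most $\mu'$.
\end{definition}

A family of chains is {\em explicit} if $\pi_i(w)$ can be computed from $i$, $w$
and the parameters in time polynomial in $N+q$.

Chains may be composed. Let $C_1$ be a $(\mu_0,\mu_1)$-hitting $(n_0,n_1)$-chain
and $C_2$ a $(\mu_1,\mu_2)$-hitting $(n_1,n_2)$-chain. Replacing each call in
$C_2$ by a run of $C_1$ gives an $(n_0,n_2)$-chain. Overheads add and numbers of
calls multiply. The result is $(\mu_0,\mu_2)$-hitting, since an input survives
just when its queries in $C_2$ are survivors of $C_1$.

Let $\gamma_c$, $c\in\bits^e$, be permutations of $\bits^n$, and let $\bfa$ be
the average of their permutation matrices. Call them an {\em $\alpha$-expander}
if $\bfa$ is symmetric and has norm at most $\alpha$ on the vectors orthogonal
to the constants. There is an explicit $1/2$-expander with $e=24$ for every $n$.
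For even $n$, the Margulis graph is given by eight permutations and has
$\alpha=5\sqrt2/8$ \cite{margulis,gg,jm}. For odd $n$, use it on the first $n-1$
bits and add a fourth label bit to the last bit. Now take the sixth power.

The {\em $t$-step walk} is the chain with $t+1$ calls that, on input
$(x,c_1,\ldots,c_t)$, replaces $x$ by $F(x)$ and then, for $i=1,\ldots,t$,
replaces $x$ by $F(\gamma_{c_i}(x))$. The next proposition is known
\cite{gilvz,compton}. Part (i) is a special case of Compton's hitting property.

\begin{proposition}
\label{walk}
~
\begin{itemize}
\upitem{i} For every $\mu$, the $t$-step walk on an $\alpha$-expander is
$(\mu,(\alpha+(1-\alpha)\mu)^t)$-hitting.
\upitem{ii} For $0<\delta,\mu\leq1/2$ and every $n$ there is an explicit
$(1-\delta,\mu)$-hitting chain with overhead $O(\log(1/\delta)+\log(1/\mu))$ and
$O(\delta^{-4}\log(1/\mu))$ calls.
\end{itemize}
\end{proposition}

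\begin{proof}
(i) Let $\bfb$ be the matrix of $F$, and let $\bfp$ and $\bfp'$ be the
projections onto the coordinates in $T$ and in $F(T)$. The survival probability
is at most the norm of $(\bfp\bfb\bfa\bfp)^t$, and
$\bfp\bfb\bfa\bfp=\bfb\bfp'\bfa\bfp$. Write $\bfa=(1-\alpha)\bfj+\alpha\bfe$,
where $\bfj$ is the projection onto the constants and $\|\bfe\|\leq1$. Since
$\|\bfp'\bfj\bfp\|\leq\mu$, we have
$\|\bfp'\bfa\bfp\|\leq\alpha+(1-\alpha)\mu$.

(ii) Use $1/2$-expanders. If $\delta\leq1/4$, then
$(1-\delta/2)^8\leq1-4\delta+8\delta^2\leq1-2\delta$, so the 8-step walk is
$(1-\delta,1-2\delta)$-hitting. At most $\log(1/\delta)$ such walks, composed,
bring the density down to $3/4$ with at most
$9^{\log(1/\delta)}\leq\delta^{-4}$ calls. Finish with a $t$-step walk, where $t$
is least such that $(7/8)^t\leq\mu$.
\end{proof}

\Section{A Hitting Bound with Optimal Rate.}
\label{hitting}

This section is devoted to the following theorem.

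\begin{theorem}
\label{mainthm}
There is an absolute constant $c$ such that, for all $n\geq1$, $k\geq2$ and
$0<\delta\leq1/2$, there is an explicit $(1-\delta,2^{-k})$-hitting
$(n,N)$-chain with $O(k^2/\delta^4)$ calls and
$$
  N\leq n+k+O\bigl(k^{5/6}\log^c k+\log(1/\delta)\bigr).
$$
\end{theorem}

For bounded $k$ this follows from Proposition~\ref{walk}(ii), so throughout the
section we assume that $k$ exceeds a suitable absolute constant.

A random string has {\em min-entropy} at least $\kappa$ if it takes no value
with probability above $2^{-\kappa}$. A function $E(u,\sigma)$ is a
{\em $(\kappa,\eta)$-extractor} if, for every such string $X$ and an independent
uniform {\em seed} $\sigma$, the output $E(X,\sigma)$ is within statistical
distance $\eta$ of uniform. It is {\em strong} if the same is true of the pair
$(\sigma,E(X,\sigma))$. If $B$ is a set of outputs of density at most $\nu$,
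then
\begin{equation}
\label{list}
  \#\bigl\{u:\prob_\sigma\{E(u,\sigma)\in B\}>\nu+\eta\bigr\}<2^\kappa,
\end{equation}
since otherwise the uniform distribution on these $u$ would violate the
definition. We need two published constructions.

\begin{proposition}
\label{known}
~
\begin{itemize}
\upitem{i} \textup{(Raz, Reingold and Vadhan \cite{rrv}; see also \cite{cds}.)}
For $0<\eta<1/2$ and every $\lambda$ there is a
$\Delta=O(\log^3(\lambda/\eta))$ such that, whenever $a+\Delta\leq\lambda$,
there is an explicit strong $(a+\Delta,\eta)$-extractor from $\lambda$ bits to
$a$ bits that has a $\Delta$-bit seed and is $\field_2$-linear for each seed.
\upitem{ii} \textup{(Guruswami, Umans and Vadhan \cite{guv}.)} There is a
constant $c_1\geq1$ such that, whenever $2\leq\log\ell\leq m\leq\ell/2$, there
is an explicit $(2m,1/4)$-extractor from $\ell$ bits to $m$ bits whose seed has
length at most $\log\ell+c_1\log m$.
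\end{itemize}
\end{proposition}

The extractor in (ii) is the lossless condenser of \cite{guv}, taken with
$O(\ell m)$ seeds and output length $O(m\log\ell)$, followed by the extractor
with logarithmic seed from the same paper.

Our first lemma turns (i) into a family of permutations whose seed length does
not depend on $n$.

\begin{lemma}
\label{extperm}
There is an integer $m$, with $\log k\leq m=O(\log^3k)$, such that for all
$n\geq1$ and $0\leq\rho\leq2k$ there are explicit permutations $\Pi_s$,
$s\in\bits^m$, of $\bits^{n+\rho}$ for which $(p,s)\mapsto[\Pi_s(p)]_n$ is an
$(n+m,1/k)$-extractor.
\end{lemma}

\begin{proof}
Put $\eta=1/(8k)$. Choose one $\Delta=O(\log^3k)$ that serves in
Proposition~\ref{known}(i) for all $\lambda\leq50k$, and let
$m=2\Delta+\lceil\log(1/\eta)\rceil$. Unused seed bits are ignored. If $\rho<m$
there is nothing to prove, so assume $\rho\geq m$.

Consider the linear extractor from $\lambda$ bits to $a$ bits. If its matrix for
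the seed $s$ has rank $a$, complete it to an invertible map $\Lambda_s$ by
Gaussian elimination. Otherwise let $\Lambda_s$ be the identity. A seed of the
second kind already had error at least $1/2$, so the change at most doubles the
error. Thus $[\Lambda_s(\cdot)]_a$ is an $(a+\Delta,2\eta)$-extractor. If
$n\leq48k$, take $a=n$ and $\lambda=n+\rho$, and we are done.

Otherwise take $a=48k$ and $\lambda=a+\rho$. Split the input as $(X,Y)$, with
$|X|=n-a$ and $|Y|=\lambda$. Given seeds $s$ and $s'$, put $Y'=\Lambda_s(Y)$.
Read $[Y']_a$ as $2k$ labels for the $1/2$-expander on $\bits^{n-a}$, and apply
the corresponding permutations to $X$ to obtain $X'$. Output
$(X',\Lambda_{s'}(Y'))$. Each of the three operations is a permutation.

Suppose that $(X,Y)$ has min-entropy at least $n+m$. Values of $X$ with
probability below $\eta2^{a-n}$ have total probability at most $\eta$. Given any
other value, $Y$ has min-entropy at least $a+m-\log(1/\eta)\geq a+\Delta$. Hence
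$(X,[Y']_a)$ is within $3\eta$ of $(X,U)$, where $U$ is uniform and independent
of $X$.

Now $X$ has min-entropy at least $n-a-2k$, so its probability vector has
Euclidean length at most $2^{k-(n-a)/2}$. After $2k$ steps with uniform labels,
the Cauchy--Schwarz inequality bounds its distance from uniform by
$2^{-k}\leq\eta$. Therefore $X'$ is within $4\eta$ of uniform.

For each fixed $s$, the pair $(X',Y')$ also has min-entropy at least $n+m$. By
the argument just used for $(X,Y)$, the pair $(X',[\Lambda_{s'}(Y')]_a)$ is
within $3\eta$ of $(X',U)$. This pair forms the first $n$ bits of the output,
and the total error is at most $7\eta<1/k$.
\end{proof}

We now fix the remaining parameters. Let $D$ be the largest power of two with
$D^6\leq k$, and put
$$
  \ell=\lfloor D/m^{c_1}\rfloor,\qquad M=\lceil k/(\ell-3m)\rceil .
$$
Since $k$ is large, we have $12m\leq\ell\leq D$ and
\begin{equation}
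\label{params}
  D^5\leq M=O(k^{5/6}m^{c_1}),\qquad
  k+3mM\leq M\ell\leq k+3mM+\ell\leq2k .
\end{equation}
A {\em block} is a string of $\ell$ bits. Let
$E:\bits^\ell\times\field_D\to\bits^m$ be the extractor of
Proposition~\ref{known}(ii), with its seed padded to $\log D$ bits.

The seeds for $E$ will be obtained by hashing a block.

\begin{lemma}
\label{hash}
There are explicit functions $h_1,\ldots,h_M:\bits^\ell\to\field_D$ such that,
for every set $Z$ of $D^2$ blocks, at most $4M/D$ indices $j$ have
$|h_j(Z)|\leq D/2$.
\end{lemma}

\begin{proof}
Regard a block $z$ as a polynomial of degree less than $\ell$ with coefficients
0 and 1. Given $\xi\in\field_{D^3}$ and $a_1,a_2\in\field_D$, write $z(\xi)$ in
a fixed basis as $(v_0,v_1,v_2)\in\field_D^3$, and put
$h(z)=v_0+a_1v_1+a_2v_2$. This defines a family of $D^5$ functions. Two distinct
polynomials agree at fewer than $D$ points $\xi$, so two distinct blocks collide
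under a random $h$ with probability at most $1/D^2+1/D$.

Let $\chi(h)$ be the probability that two independent uniform members of $Z$
collide under $h$. Then $\chi(h)\geq1/|h(Z)|\geq1/D$, while the average of
$\chi(h)$ is at most $1/D+2/D^2$. If $|h(Z)|\leq D/2$, then
$\chi(h)-1/D\geq1/D$. By Markov's inequality this holds for at most $2D^4$
functions. Let $h_1,h_2,\ldots$ run through the family cyclically. The number of
cycles is $\lceil M/D^5\rceil\leq2M/D^5$.
\end{proof}

We will use the following count twice.

\begin{lemma}
\label{tree}
Let $S\subseteq\bits^{n+J\ell}$, $A\geq2^n$ and $L_1,\ldots,L_J\geq1$. Suppose
that for each $j$, all but at most $A$ strings $w\in\bits^{n+(j-1)\ell}$ have at
most $L_j$ blocks $u$ such that $wu$ is a prefix of a member of $S$. Then
$$
  |S|\leq(J+1)\,A\,2^\ell L_1\cdots L_J .
$$
\end{lemma}

\begin{proof}
Let $S_j$ be the set of prefixes of length $n+j\ell$ of members of $S$. Then
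$|S_0|\leq A$ and $|S_j|\leq A2^\ell+L_j|S_{j-1}|$. Use induction on $j$.
\end{proof}

We can now describe the basic operation. Let $0\leq J<M$ and let $z$ be a block.
The {\em sweep with key $z$} acts on a string $(x,u_1,\ldots,u_J)$, where
$|x|=n$ and the $u_j$ are blocks. For $j=1,\ldots,J$ in turn it does the
following.
\begin{enumerate}
\item It computes the seed $s=E(u_j,h_j(z))$.
\item It replaces the current string $p$ to the left of $u_j$ by
$\hat F(\Pi_s(p))$.
\end{enumerate}
Here $\Pi_s$ is given by Lemma~\ref{extperm} with $\rho=(j-1)\ell$. Step $j$
makes one call to $F$. It is a permutation, because it changes neither $u_j$
nor $z$. Note that $u_j$ still has its initial value when step $j$ begins.

\begin{lemma}
\label{sweep}
Fix $F$, a set $T$ of density at most $1/k$, and $J<M$. At most
$2^{n+(2m+5)M}$ strings in $\bits^{n+J\ell}$ survive the sweep for $D^2$ or more
keys.
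\end{lemma}

\begin{proof}
Fix a set $Z$ of exactly $D^2$ keys, and let $S_Z$ be the set of strings that
survive for every key in $Z$. We will bound $|S_Z|$ by Lemma~\ref{tree}.

Fix $j$, and let $w=(x,u_1,\ldots,u_{j-1})$ be a prefix of the input. Let
$p_z(w)$ be the string to the left of $u_j$ at the start of step $j$ of the sweep
with key $z$. It depends only on $w$ and $z$, and for each $z$ the map
$w\mapsto p_z(w)$ is a bijection. Put
$$
  B_z(w)=\{s\in\bits^m:[\Pi_s(p_z(w))]_n\in T\}.
$$
Call $w$ {\em exceptional} if $B_z(w)$ has density above $2/k$ for some $z\in Z$.
By Lemma~\ref{extperm} and (\ref{list}), at most $A=D^22^{n+m}$ prefixes $w$ are
exceptional.

Suppose that $w$ is not exceptional. Then $B=\bigcup_{z\in Z}B_z(w)$ has density
at most $2D^2/k\leq1/4$, and $B$ does not depend on the next block. If $wu$ is a
prefix of a member of $S_Z$, then step $j$ queries a point of $T$ for each key
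in $Z$. Consequently
$$
  E(u,\sigma)\in B\qquad\mbox{for every $\sigma\in h_j(Z)$}.
$$
When $|h_j(Z)|>D/2$, inequality (\ref{list}) shows that fewer than $2^{2m}$
blocks $u$ have this property, and we take $L_j=2^{2m}$. For the other indices
we take $L_j=2^\ell$. By Lemma~\ref{hash} these other indices contribute a
factor of at most $2^{4M\ell/D}\leq2^{4M}$. Lemma~\ref{tree} now gives
$$
  |S_Z|\leq MD^2\,2^{n+m+\ell}\,2^{(2m+4)M}.
$$

Every string counted in the lemma belongs to some $S_Z$, and there are at most
$2^{\ell D^2}\leq2^{D^3}$ sets $Z$. Since $M\geq D^5$ and $k$ is large,
$\log(MD^2)+m+\ell+D^3\leq M$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Define a chain on strings $(x,u_1,\ldots,u_M)$ as follows. For $i=1,\ldots,M$ in
turn, apply the sweep with key $u_i$ to the current string to the left of $u_i$.
This is an explicit $(n,n+M\ell)$-chain with fewer than $M^2$ calls. We claim
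that it is $(1/k,2^{-k})$-hitting.

Fix $F$ and a set $T$ of density at most $1/k$, and let $S$ be the set of
survivors. The first $i-1$ sweeps act as a permutation of the prefix
$(x,u_1,\ldots,u_{i-1})$. They neither read nor change the later blocks. By
Lemma~\ref{sweep}, for all but $2^{n+(2m+5)M}$ values of this prefix, fewer than
$D^2$ values of $u_i$ survive the $i$-th sweep. Hence, by Lemma~\ref{tree},
$$
  |S|\leq(M+1)\,2^{n+(2m+5)M+\ell}\,D^{2M}\leq2^{n+3mM}.
$$
The last step uses $2\log D\leq m/3$, $\log(M+1)+\ell\leq M$ and $m\geq9$. By
(\ref{params}), the density of $S$ is at most $2^{3mM-M\ell}\leq2^{-k}$, which
proves the claim.

Finally, take the $(1-\delta,1/k)$-hitting $(n,n_1)$-chain of
Proposition~\ref{walk}(ii), and compose it with the chain just constructed, with
$n_1$ in place of $n$. The overhead is $M\ell+O(\log(k/\delta))$, and
$M\ell=k+O(k^{5/6}m^{c_1+1})$. The number of calls is
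$O(M^2\delta^{-4}\log k)=O(k^2/\delta^4)$.
\end{proof}

\Section{Invertibility and Black-Box Amplifiers.}
\label{blackbox}

A possibly randomized function $G$ {\em inverts} a function $H$ with probability
$p$ if $H(G(H(w)))=H(w)$ with probability $p$, for uniform $w$. Our lower bounds
concern fully black-box constructions, as in \cite{ltw}, at one input length.

\begin{definition}
Let $C$ be an oracle algorithm that computes a function $C^F$ on $\bits^N$ with
at most $q$ queries to a permutation $F$ of $\bits^n$. It is a {\em black-box
$(\delta,\varepsilon)$-amplifier} if there is a randomized oracle algorithm $R$,
making at most $2^n/8$ queries to $F$, with the following property. For every
$F$, and every function $G$ that inverts $C^F$ with probability at least
$\varepsilon$, the algorithm $R^{F,G}$ inverts $F$ with probability at least
$1-\delta$.
\end{definition}

Neither the running time of $R$ nor its number of queries to $G$ is restricted.
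In this section $n\geq4$, $\delta\leq1/2$ and $0<\varepsilon\leq1$. Say that a
partial injection $\tau$ on $\bits^n$ {\em covers} an input $w$ if the
computation of $C^\tau(w)$ queries only points in the domain of $\tau$.

\begin{lemma}
\label{plant}
If $C$ is a black-box $(\delta,\varepsilon)$-amplifier, then a partial injection
with at most $2^n/4$ pairs covers fewer than $\varepsilon2^N$ inputs.
\end{lemma}

\begin{proof}
Suppose that $\tau$ is a counterexample. Let $G$ be a table that returns a
covered preimage whenever there is one. Then $G$ depends only on $\tau$, and it
inverts $C^F$ with probability at least $\varepsilon$ for every permutation $F$
extending $\tau$. Choose such an $F$ uniformly. If $y$ is outside the range of
$\tau$, then $F^{-1}(y)$ is uniform on $2^n-|\tau|$ points. It is among the
queries of $R$, or is its output, with probability at most
$(2^n/8+1)/(2^n-|\tau|)$. So $R$ succeeds with probability at most
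$(|\tau|+2^n/8+1)/2^n<1/2$, a contradiction.
\end{proof}

The bound of Lin, Trevisan and Wee follows, with the constant that we need.

\begin{proposition}
\label{ltwprop}
A black-box $(\delta,\varepsilon)$-amplifier with $1\leq q\leq2^n/4$ queries has
$N\geq n+\log(1/\varepsilon)-\log q-3$.
\end{proposition}

\begin{proof}
Any $\lfloor2^n/(4q)\rfloor$ inputs, or all inputs if there are fewer, are
covered by the restriction of a fixed permutation to their queries. By
Lemma~\ref{plant}, $\varepsilon2^N>\lfloor2^n/(4q)\rfloor\geq2^n/(8q)$.
\end{proof}

\Section{A Security Preserving Reduction with Optimal Rate.}
\label{reduction}

Any hitting chain amplifies hardness. The proof below is Compton's conditional
expectation argument \cite{compton}, applied to the answers of the chain.

\begin{proposition}
\label{reduce}
Let $C$ be a $(1-\delta/2,\varepsilon/2)$-hitting $(n,N)$-chain with $q$ calls,
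and suppose that $G$ inverts $C^F$ with probability at least
$p\geq\varepsilon$. Then $F$ is inverted with probability at least $1-\delta$ by
$\lceil(4q/p)\ln(2/\delta)\rceil$ independent repetitions of the trial described
below. A trial calls $G$ once and $F$ at most $2q+1$ times.
\end{proposition}

\begin{proof}
On input $y$, a trial proceeds as follows.
\begin{enumerate}
\item It chooses $i\in\{1,\ldots,q\}$ and $v\in\bits^{N-n}$ uniformly, treats
$yv$ as the state just after call $i$, and runs the rest of the chain.
\item It applies $G$ to the result and obtains a string $w$.
\item It runs $C^F$ on $w$, takes the $i$-th query $x$, and returns $x$ if
$F(x)=y$.
\end{enumerate}
If $G$ succeeds in step 2, then so does the trial.

Let $w$ be uniform, let $Z(w)$ be the probability that $G(C^F(w))=w$, and let
$U_i$ be the $i$-th answer. The state after call $i$ is a bijective function of
$w$. So $U_i$ is uniform, and given $U_i=y$ this state is distributed as in
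step~1. The trial therefore succeeds with probability at least
$$
  W(y)=\frac1q\sum_{i=1}^q\expec(Z\mid U_i=y).
$$
Put $\theta=p/(4q)$ and $Y=\{y:W(y)>\theta\}$. Then
\begin{align*}
  p\leq\expec(Z)&\leq\prob\{U_1,\ldots,U_q\in Y\}
       +\sum_{i=1}^q2^{-n}\sum_{y\notin Y}\expec(Z\mid U_i=y)\\
    &\leq\prob\{U_1,\ldots,U_q\in Y\}+q\theta .
\end{align*}
Thus the survivors for $T=F^{-1}(Y)$ have density at least
$3p/4>\varepsilon/2$, and $Y$ must have density greater than $1-\delta/2$. For
$y\in Y$, all the trials fail with probability at most $\delta/2$.
\end{proof}

Combining this with Theorem~\ref{mainthm}, for $\delta/2$ and $k+1$, gives our
main result.

\begin{theorem}
\label{amplify}
For all $n\geq1$, $k\geq2$ and $0<\delta\leq1/2$ there is an explicit chain $C$,
with $q=O(k^2/\delta^4)$ calls and overhead at most
$$
  k+O\bigl(k^{5/6}\log^ck+\log(1/\delta)\bigr),
$$
that has the following property for every permutation $F$ of $\bits^n$. Any $G$
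that inverts $C^F$ with probability at least $p\geq2^{-k}$ yields an algorithm
that inverts $F$ with probability at least $1-\delta$. This algorithm uses
$p^{-1}\mathrm{poly}(n,k,1/\delta)$ steps and calls to $F$ and $G$.
\end{theorem}

In particular, if $\delta\geq n^{-O(1)}$ and $k\leq(1-\Omega(1))n$, then $C$ is a
black-box $(\delta,2^{-k})$-amplifier for all large $n$.

As in \cite{gilvz,compton}, measure security by the ratio of the adversary's
resources to its success probability.

\begin{corollary}
\label{exponent}
Let $0<\sigma<1$ be rational, and let $F$ be a polynomial time computable,
length-preserving permutation. Suppose that for some integer $a\geq1$ and all
large $n$, no circuit of size $2^{\sigma n}$ inverts $F$ on $\bits^n$ with
probability at least $1-n^{-a}$. Then there is a polynomial time computable,
length-preserving permutation $F'$ such that every circuit of size $s\geq1$ that
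inverts $F'$ on $\bits^N$ with probability $p>0$ satisfies
$$
  s/p\geq2^{(\sigma/(1+\sigma)-o(1))N}.
$$
\end{corollary}

\begin{proof}
With $k=\lceil\sigma n\rceil$ and $\delta=n^{-a}$, the chain of
Theorem~\ref{amplify} acts on at most $(1+\sigma+o(1))n$ bits. Given a large $N$,
take the largest $n$ for which it acts on at most $N$ bits, and let $F'$ apply it
and copy the remaining bits. Then $n\geq(1-o(1))N/(1+\sigma)$. If $p<2^{-k}$,
then $s/p\geq2^{\sigma n}$. Otherwise fix the copied bits and the coins of the
reduction by averaging. We obtain a circuit of size $(s/p)\,n^{O(1)}$ that
inverts $F$ with probability at least $1-\delta$, so
$s/p\geq2^{\sigma n}/n^{O(1)}$.
\end{proof}

\Section{A Lower Bound for Read-Once Chains.}
\label{readonce}

Each sweep in Section~\ref{hitting} rereads all the blocks to the left of its
key. We now show that a chain which discards what it has read loses a factor of
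two.

\begin{definition}
An $(n,N)$-chain with $q$ calls is {\em read-once with memory $b$} if its state
can be divided as $(x,v,c_1,\ldots,c_{q-1})$, with $|x|=n$, $|v|=b$ and
$0\leq|c_i|\leq b$, so that for $0<i<q$ the permutation $\pi_i$ reads and changes
only $(x,v,c_i)$. We call $v$ the {\em memory}, $(x,v)$ the {\em register}, and
the $c_i$ the {\em labels}. There is no condition on $\pi_0$ or $\pi_q$.
\end{definition}

\begin{remark}
The reduction in Section~6 of \cite{compton} first builds a chain with overhead
$O(\log n)$, and then alternates that chain with steps of a long walk. Place the
overhead of the inner chain and the first edge label in the memory. Each later
step applies a rotation map to the register and one new label. The final
reversal of the labels is part of $\pi_q$. So the whole construction is
read-once with memory $O(\log n)$. This remains true if the long walk uses any
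regular directed graphs of polynomial degree, even a different one at each step.
\end{remark}

\begin{theorem}
\label{lower}
There is an absolute constant $c_0$ for which the following holds. Let $C$ be a
read-once chain with memory $b$, $q$ calls and overhead $r$. Put
$g=b+\log q+1$, and suppose that $n\geq c_0(\sqrt{rg}+g)$. If $C$ is a black-box
$(\delta,\varepsilon)$-amplifier with $\delta\leq1/2$, then
$$
  \log(1/\varepsilon)\leq r/2+c_0(\sqrt{rg}+g).
$$
\end{theorem}

The idea is to cut the computation into long segments, and to define $F$ so that
computations spread out in one segment and come back together in the next.

Put $\lambda=\lceil\sqrt{rg}+4g\rceil$. By the choice of $c_0$ we may assume
$n\geq\lambda+10g$. Choose calls $1=i_0<i_1<\cdots<i_P$ greedily, so that the
labels read between calls $i_{j-1}$ and $i_j$ have total length $\lambda_j$ with
$\lambda\leq\lambda_j\leq\lambda+b$. Drop the last one if necessary to make $P$
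even. At most $2(\lambda+b)$ label bits are left over, so
\begin{equation}
\label{phases}
  P\geq\frac{r-b}{\lambda+b}-2 .
\end{equation}
If $P=0$, then $r=O(\lambda)$ and the theorem follows from
Proposition~\ref{ltwprop}. Assume from now on that $P\geq2$.

Let $F_0$ be a permutation of $\bits^n$. A {\em $j$-segment} is a computation
that starts just after call $i_{j-1}$ and stops just before call $i_j$, with the
calls in between answered by $F_0$. It is specified by its initial register
$(y,v)$ and its $\lambda_j$ label bits. Its {\em points} are, in order,
$F_0^{-1}(y)$, the intermediate queries, and the query about to be made when it
stops. There are at most $q$ of them. Since every operation is reversible, we
have two facts.
\begin{itemize}
\upitem{a} A given string is a point of at most $q2^{b+\lambda_j}$ $j$-segments.
\upitem{b} At most $2^{\lambda_j}$ $j$-segments start with a given register, and
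at most $2^{\lambda_j}$ end with a given register.
\end{itemize}
Given $K\subseteq\bits^n$, call a segment {\em clean} if its first and last
points are in $K$ and its other points are not. We may redefine $F_0$ on $K$
without disturbing the interior of a clean segment.

\begin{lemma}
\label{clean}
Let $\kappa=2^{-3g}$. There are $F_0$, $K$ and $v_0,\ldots,v_P\in\bits^b$ such
that, for each $j$, at least $\kappa2^{n+\lambda_j}$ clean $j$-segments start
with memory $v_{j-1}$ and end with memory $v_j$.
\end{lemma}

\begin{proof}
Choose $F_0$ uniformly. Fix $j$, the initial memory $v$ and the labels, choose
the first point uniformly, and reveal values of $F_0$ as they are needed. While
the points are distinct, each new value is uniform on at least $2^n-q$ strings.
The next $\pi_i$ permutes a string of at most $n+2b$ bits, so at most $q2^{2b}$
values make the next point repeat an earlier one. Hence a repetition occurs with
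probability at most $q^22^{2b+1-n}$. There are at most $q2^b$ pairs $(j,v)$, and
$4q^32^{3b-n}<1$. By Markov's inequality we may fix $F_0$ so that, for every
$(j,v)$, at least half of the $2^{n+\lambda_j}$ $j$-segments with initial memory
$v$ have distinct points.

Now put each string in $K$ independently with probability $1/q$. A segment with
distinct points is clean with probability at least
$q^{-2}(1-1/q)^{q-2}\geq1/(3q^2)$. For fixed $(j,v)$, the number of clean
segments thus has mean at least $2^{n+\lambda_j}/(6q^2)$. By (a), a segment
shares a point with at most $q^22^{b+\lambda_j}$ $j$-segments, so the variance
is at most $q^22^{n+b+2\lambda_j}$. By Chebyshev's inequality, the number is
below $2^{n+\lambda_j}/(8q^2)$ with probability at most $576q^62^{b-n}$. Since
$n\geq10g$, we have $576q^72^{2b-n}<1$, and some $K$ avoids this for every
$(j,v)$.

Choose $v_0$ arbitrarily. Let $v_j$ be the most frequent final memory among the
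clean $j$-segments with initial memory $v_{j-1}$. The lemma follows, as
$2^{-b}/(8q^2)\geq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Form bipartite multigraphs $H_1,\ldots,H_P$, all with left vertex set $F_0(K)$
and a disjoint copy of $K$ as right vertex set. The graph $H_j$ has an edge from
$y$ to $x$ for each clean $j$-segment from $(y,v_{j-1})$ to $(x,v_j)$. It has at
least $\kappa2^{n+\lambda_j}$ edges, and by (b) its degrees are at most
$2^{\lambda_j}$. Put
$$
  s=\lceil\kappa2^{\lambda-1}\rceil,\qquad B=\lfloor2^{n-\lambda}/(4q)\rfloor .
$$
Then $2^{\lambda-4g}\leq s\leq\kappa2^\lambda$ and $B\geq2^{n-\lambda}/(8q)$.

A {\em star} is a set of $s$ edges at one vertex, its {\em center}. The other
ends of the edges are its {\em leaves}. We choose $B$ stars in each $H_j$, with
centers on the left for odd $j$ and on the right for even $j$, so that all $BP$
stars are vertex-disjoint. This can be done greedily. At any stage at most
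$2Bqs\leq\kappa2^{n-1}$ vertices have been used, so at least
$\kappa2^{n+\lambda_j-1}$ edges of $H_j$ avoid them. Some vertex on the required
side meets at least $s$ of these edges.

Arrange the stars in $B$ rows, each having one star from each $H_j$. Within each
row, define values of $F$ as follows.
\begin{enumerate}
\item For odd $j$, map as many leaves of star $j$ as possible injectively to
leaves of star $j+1$.
\item For even $j<P$, map the center of star $j$ to the center of star $j+1$.
\end{enumerate}
These assignments form a partial injection from $K$ to $F_0(K)$. Let $F$ agree
with $F_0$ outside $K$, and complete it to a permutation.

In the first assignment, either every leaf of star $j$ or every leaf of star
$j+1$ is matched. In both cases there are at least $s$ ways to pass from the
first center to the second along one edge of each star. The memory agrees at
each junction, and the interior queries of the segments lie outside $K$. So each
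row gives at least $s^{P/2}$ computations with oracle $F$ from call $i_0$ to
call $i_P$. They start with the same register and so differ in their labels.
Set all later labels to zero, and run back through the first call and $\pi_0$.
Different rows start with different registers, so we obtain at least
$Bs^{P/2}$ distinct inputs.

The inputs from one row make at most $s$ different queries at each call. Indeed,
they agree at call $i_0$ and from call $i_P$ onward, and every other query is a
point of an edge of one of the stars. Thus all these inputs are covered by a
restriction of $F$ with at most $Bqs\leq2^n/4$ pairs. Lemma~\ref{plant} gives
$Bs^{P/2}<\varepsilon2^{n+r}$, whence
$$
  \log(1/\varepsilon)\leq r+\lambda+\log q+3-\frac P2(\lambda-4g).
$$
By (\ref{phases}),
$$
  \frac P2(\lambda-4g)\geq\frac{r-b}2\Bigl(1-\frac{5g}\lambda\Bigr)-\lambda .
$$
Since $rg/\lambda\leq\lambda$, we conclude that
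$\log(1/\varepsilon)\leq r/2+O(\lambda)$.
\end{proof}

We can now state both optimal rates.

\begin{corollary}
\label{tight}
Let $n^{-O(1)}\leq\delta\leq1/2$ and $\omega(\log n)\leq k\leq(1-\Omega(1))n$.
Consider families of black-box $(\delta,2^{-k})$-amplifiers that make
polynomially many queries.
\begin{itemize}
\upitem{i} Every such family has overhead at least $(1-o(1))k$, and an explicit
family of chains has overhead $(1+o(1))k$.
\upitem{ii} Every such family of read-once chains with memory $o(k)$ has overhead
at least $(2-o(1))k$, and one of them has overhead $(2+o(1))k$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Proposition~\ref{ltwprop} together with Theorem~\ref{amplify}.

In part (ii) we have $g=o(k)$. If $r\leq2k$, then $\sqrt{rg}+g=o(k)$, so
Theorem~\ref{lower} applies and gives $k\leq r/2+o(k)$.

For the matching construction, let $h=\lceil\sqrt{k\log n}\rceil=o(k)$.
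Proposition~\ref{walk}(ii) gives a $(1-\delta/2,2^{-h})$-hitting
$(n,n_1)$-chain with $n_1=n+O(h)$. By Alon et al.\ \cite{aghp}, there is a
$2^{-h}$-biased multiset in $\bits^{n_1}$ indexed by $2h+O(\log n)$ bits.
Translations by its members form a $2^{-h}$-expander. By
Proposition~\ref{walk}(i), the walk on this expander with
$\lceil(k+1)/(h-1)\rceil$ steps is $(2^{-h},2^{-k-1})$-hitting. The composition
is read-once with memory $O(h)$ and has overhead $2k+O(h)$. Now apply
Proposition~\ref{reduce}.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{exponent}, a black-box read-once chain with
memory $o(n)$ and polynomially many calls needs inputs of length
$(1+2\sigma-o(1))n$ to reach inversion probability $2^{-\sigma n}$. Used in the
same argument, the best such chain gives the exponent $\sigma/(1+2\sigma)$ in
place of $\sigma/(1+\sigma)$.
\end{remark}

\Section{Conclusion.}
\label{conclusion}

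In the range of Corollary~\ref{tight}, a better choice of expanders can bring the
reduction of \cite{gilvz,compton} to two added bits per bit of security and no
further. Rereading the input brings it to one, which is optimal for black-box
constructions. Three questions remain. We do not know whether the term
$k^{5/6}\log^ck$ in Theorem~\ref{amplify} can be made polylogarithmic. We do not
know whether the same rate is possible with $O(k/\delta)$ calls, the number
required by \cite{ltw}. Finally, Theorem~\ref{lower} shows that a read-once chain
needs memory $\Omega(k)$ to achieve a ratio bounded below~2, but it does not
determine how the best ratio varies with memory in that range.

\end{document}
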